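# How Much Work Can Local Retries Require under Feedback and Fallback?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning system that keeps its checked steps only has to retry the step that failed. Once a wrong step has been kept, however, nothing is known about how often later candidates pass. Liu et al. (2026) showed that $N$ steps with at most $R$ attempts each take $\Theta(N+NR/\log(N+1))$ expected attempts in the worst case. Their theorem needs independent, identically distributed retries and a run that ends at its first exhausted step. We relax both conditions and find the leading constant. Feedback is described by a profile $w_0\le\dots\le w_R$, and the run ends at its $F$-th exhausted step. Worst-case expected work then lies between $e^{-1/e}U$ and $U$, where $U=N\sum_{r<R}(F/N)^{w_r}$, and both constants are optimal. It is $(1+o(1))U$ for every profile when $R=N^{o(1)}$, and for every $R$ under identical independent retries. In the original setting this gives $(1+o(1))N/(1-N^{-1/R})$. For $F=1$, one integral determines the worst case to within $R$ attempts. We also show that worst-case tail probabilities follow a Gamma law, including in the range of large deviations.

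## 1 Introduction

Long reasoning tasks are often run one step at a time. The system proposes a step, checks it, and keeps it if the check passes. A rejected step is tried again, up to a cap. When every attempt within the cap is rejected, the step is *exhausted*.

The cost of this loop is easy to bound while all retained steps are correct. It is harder to bound after a wrong step has passed, because the generator may then behave in any way. Liu et al. (2026) gave a bound that covers these paths. Their Theorem 2 lets the rejection probability depend arbitrarily on earlier steps, and its proof places the worst-case expected number of attempts between

$$
\frac14\Big(N+\frac{NR}{\log(N+1)}\Big)\qquad\text{and}\qquad N+\frac{3NR}{\log(N+1)}. \tag{1}
$$

Two common practices fall outside that theorem. Consider a system proving a sequence of lemmas. After a rejection, it shows the error message to the generator, so the next attempt has a different law. After an exhaustion, it may mark the lemma as unproved and move on. Liu et al. show that either practice, if unrestricted, can consume all $NR$ attempts, and they leave both for separate analysis. The two sides of (1) also differ by a factor of up to twelve, and they concern only the mean.

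This report determines the work across the range between their theorem and their two counterexamples. We represent feedback by the share of a step's chance of acceptance that is available early, and fallback by the number of exhaustions allowed. The resulting problem resembles selling a limited inventory (Gallego and van Ryzin, 1994), with exhaustions in the role of sales. Its reward curve is a sum of powers, which yields sharper constants than general pricing bounds.

**Report overview.**

(a) **Expected work.** One formula gives the worst-case mean for every chain length, cap, feedback profile and fallback allowance. We find its optimal universal constants and show when it is asymptotically exact (Theorem 1).

(b) **Additive accuracy and tails.** Without fallback, we determine the mean to within one step's budget (Theorem 2). With or without fallback, we identify the worst-case upper tail (Theorem 3).

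(c) **Reliable completion and cost.** We sharpen the earlier $O(N/h)$ guarantee at acceptance probability $h$ to $(1+o(1))N/h$, and we allow attempt costs to grow along the chain (Corollaries 2 and 3).

## 2 Preliminaries

This section defines the process and the description of feedback. Logarithms are natural, and $0^0=1$.

### 2.1 Runs, Fallback, and Work

Fix integers $N\ge F\ge1$ and $R\ge1$. A run has at most $N$ steps. A reached step makes attempts until one is accepted or $R$ have been rejected. The $F$-th exhaustion ends the run. After an earlier exhaustion, the next step starts from an arbitrary fallback state. Thus $F=1$ means no fallback.

Let $\mathcal F_t$ be the full history on entry to step $t$, and let $I_t$ indicate that the step is reached. Write $T_t$ for its number of attempts and $X_t$ for the indicator of its exhaustion. The *work* is $W=\sum_{t=1}^N T_t$.

At a reached step, let $S_t(r)$ be the probability, given $\mathcal F_t$, that the first $r$ attempts are all rejected. The exhaustion probability is $p_t=S_t(R)$. At an unreached step we set $T_t=X_t=p_t=0$.

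### 2.2 Feedback Profiles

A *profile* is a sequence $0=w_0\le w_1\le\dots\le w_R=1$. The class $\mathcal P^w_{N,R,F}$ contains every process that satisfies

$$
S_t(r)\le p_t^{\,w_r}\qquad(0\le r\le R) \tag{2}
$$

at each reached step. In words, the first $r$ attempts supply at least a share $w_r$ of the step's total hazard $-\log p_t$. The value of $p_t$ is unrestricted and may depend on the history. Attempts need not be independent.

The *flat* profile is $w_r=r/R$. It covers identical independent retries, retries that share a hidden difficulty, and retries that become less likely to pass. Smaller values of $w_r$ allow helpful feedback. Every process satisfies (2) with $w_0=\dots=w_{R-1}=0$. Appendix A verifies the examples.

Define

$$
\phi(p)=\sum_{r=0}^{R-1}p^{w_r}.
$$

Since $\Pr(T_t>r\mid\mathcal F_t)=S_t(r)$ for $r<R$ at a reached step,

$$
\mathbb E[T_t\mid\mathcal F_t]\le I_t\,\phi(p_t). \tag{3}
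$$

Equality holds for the local law $Q_p$ that rejects attempt $r$ independently with probability $p^{w_r-w_{r-1}}$.

All our lower bounds use only the laws $Q_p$. For the flat profile, these are identical independent retries. Consequently, **every result below for the flat profile and $F=1$ also holds for the class $\mathcal P_{N,R}$ of Liu et al.**

## 3 Work and Cost of State Reuse

We treat the mean of $W$ first, then its distribution, and then the consequences for reliable runs.

### 3.1 Expected Work with Feedback and Fallback

Put

$$
V=\sup_{P\in\mathcal P^w_{N,R,F}}\mathbb E_P[W],\qquad
U=N\sum_{r=0}^{R-1}\Big(\frac FN\Big)^{w_r},\qquad
\eta=\frac{\sum_{r<R}w_r(F/N)^{w_r}}{\sum_{r<R}(F/N)^{w_r}}\in[0,1).
$$

**Theorem 1 (Sharp worst-case expected attempts).**

*(a) For all $N\ge F\ge1$, all $R\ge1$ and every profile,*

$$
\max\Big\{\eta^\eta,\ 1-\frac1{2\sqrt F}\Big\}\,U\ \le\ V\ \le\ U. \tag{4}
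$$

*In particular, $e^{-1/e}U\le V\le U$. Neither $e^{-1/e}=0.692\ldots$ nor $1$ can be improved.*

*(b) If $N\to\infty$ and $\log R=o(\log N)$, then $V/U\to1$ uniformly in $F$ and $w$. This conclusion fails for $R=\lceil N^a\rceil$, for every fixed $a>0$.*

*(c) For the flat profile, uniformly in $R\ge1$ and $F<N$,*

$$
V=\Big(1-O\Big(\frac{\log\log N}{\log N}\Big)\Big)\frac{N-F}{1-(F/N)^{1/R}}\qquad(N\to\infty). \tag{5}
$$

*The order of the error is attained when $F=1$ and $R>2\log N$.*

The exhaustion probabilities sum to at most $F$ in expectation, and $\phi$ is concave. This gives the upper bound. For the lower bound, $\phi$ lies above a multiple of $p^\eta$ that touches it at $F/N$. A process that takes more risk as the run nears its end then collects $\eta^\eta U$. Appendices B.1–B.3 give the proof.

The table evaluates the theorem for three profiles, with $\ell=\log(N/F)$. *Gain at most $\kappa\ge1$* means that no attempt is more likely to pass than at least one of $\kappa$ independent copies of an earlier attempt.

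| Retry behavior covered | Profile $w_r$ | Order of $V$ |
|---|---|---|
| Constant or falling acceptance | $r/R$ | $N+NR/(1+\ell)$ |
| Feedback with gain at most $\kappa$ | $r/(r+\kappa(R-r))$ | $N+NR\kappa/(\kappa+\ell)$ |
| Power-law learning, fixed $\beta>1$ | $(r/R)^\beta$ | $N+NR/(1+\ell)^{1/\beta}$ |

The first row at $F=1$ recovers the order in (1). The two counterexamples of Liu et al. are the endpoints $F=N$ and $w_{R-1}=0$, where $U=NR$.

**Example: a short chain.** Take $N=100$, $R=12$ and the flat profile. Without fallback, (1) gives a range of about 90 to 880 attempts. Here $U\approx310.6$ and $\eta\approx0.168$, so (4) gives $230\le V\le311$. With four fallbacks ($F=5$), it gives $V\le431$.

### 3.2 Expected Work to within One Step

Without fallback, the remaining multiplicative gap can be replaced by an additive one. Let

$$
\Psi(x)=\max_{0\le p\le1}\{\phi(p)-px\}\quad(x\ge0),
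\qquad\text{and define } v(t) \text{ by}\quad\int_0^{v(t)}\frac{dx}{\Psi(x)}=t.
$$

**Theorem 2 (Additive accuracy).** *For $F=1$, all $N,R\ge1$ and every profile,*

$$
0\le V-v(N)\le\min\Big\{R,\ \frac UN\log R\Big\}. \tag{6}
$$

For the flat profile and $R=O(\log N)$, the worst case is $\Theta(N)$, and (6) locates it to within $O(\log\log N)$ attempts. The proof starts from the Bellman recursion, which Liu et al. recorded for their class. After a change of variable, its discretization errors telescope (Appendix B.4).

### 3.3 The Distribution of Work

Let $G_F$ be a sum of $F$ independent exponential variables of mean one. Suppose $R\ge2$ and $w_{R-1}>0$. For $p\in(0,1)$, put

$$
A=\phi(p)-1,\qquad D=\sum_{r=1}^{R-1}w_rp^{w_r},\qquad \varepsilon=\frac{RpA}{D^2}.
$$

**Theorem 3 (Worst-case tail).** *If $\varepsilon^{1/4}\le u\le1/16$ and $Np\ge uF$, then*

$$
\begin{aligned}
(1-8u)\Pr\big(G_F>(1+2u)Np\big)
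&\le\sup_{P\in\mathcal P^w_{N,R,F}}P\big(W\ge N\phi(p)\big)\\
&\le(1+16u)\Pr\big(G_F>(1-u)Np\big).
\end{aligned}\tag{7}
$$

*For the flat profile, $\varepsilon\le220\sqrt p\,\log^3(1/p)$ for all $R\ge2$ and $p<e^{-2}$. For any profile with $w_1>0$, $\varepsilon\le Rp^{1-w_1}/w_1^2$.*

To make $N\phi(p)$ attempts, a run must accumulate exhaustion risk close to $Np$, unless its attempt counts are unusually high. The risk that it can survive is stochastically at most $G_F$. A process with constant risk gives the matching lower bound (Appendix B.5). There is no additive error in (7), so it also describes very rare events.

**Corollary 1 (Limit laws).** *Take the flat profile and any caps $R=R_N\ge2$, and let $N\to\infty$.*

*(a) For fixed $F$ and $\mu>0$,*

$$
\sup_P P\Big(W\ge\frac{N-\mu}{1-(\mu/N)^{1/R}}\Big)\to e^{-\mu}\sum_{j=0}^{F-1}\frac{\mu^j}{j!}.
$$

*(b) If $F=1$ and $R/\log^2N\to\infty$, then for every real $y$,*

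$$
\sup_P P\Big(W\ge \frac{NR}{\log N-y}\Big)\to e^{-e^y}.
$$

*(c) If $F=1$ and $R/\log N\to\infty$, then for every $x>1$,*

$$
\sup_P P\Big(W\ge \frac{xNR}{\log N}\Big)=\exp\big(-N^{1-1/x+o(1)}\big).
$$

### 3.4 Reliable Completion and Total Cost

Let $H_N$ be the event that all $N$ steps accept a correct state. Fix $\delta,h_0\in(0,1)$ and $b,c\in[0,1)$, and let $h=h_N\in(0,h_0]$. Call a process *reliable* if two conditions hold at each correct entry history:

- Each attempt passes with probability at least $h$, given that the earlier attempts were rejected.
- Given that the step accepts a state, that state is incorrect with probability at most $c\delta/N$.

**Corollary 2 (Work of reliable runs).** *Take the flat profile, $F=N^{b+o(1)}$, and*

$$
R=\Big\lceil\frac{\log\big(N/((1-c)\delta)\big)}{-\log(1-h)}\Big\rceil.
$$

*Every reliable process in $\mathcal P^w_{N,R,F}$ satisfies $\Pr(H_N)\ge1-\delta$ and*

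$$
\mathbb E[W]\le\frac{(1+o(1))N}{1-(1-h)^{1-b}}.
$$

*For $b=0$, this bound is $(1+o(1))N/h$, and a reliable process attains it. In that case, for each fixed $\zeta>0$, also $\Pr(W\ge(1+\zeta)N/h)\le\exp(-N^{\Omega(1)})$.*

Corollary 1 of Liu et al. gives $O(N/h)$ in expectation for $F=1$, with a somewhat larger cap. The value $N/h$ is the cost when every state has acceptance probability $h$ and there is no cap. With subpolynomially many fallbacks, erroneous paths therefore add nothing to the leading term.

**Corollary 3 (Growing attempt costs).** *Let each attempt at step $t$ cost a fixed amount $g_t>0$. Write $\bar g$ and $g_{\max}$ for the mean and maximum of these costs. For every profile, the worst-case expected total cost $C$ satisfies*

$$
(1-\eta)\eta^\eta\le\frac{C}{\bar g\,U}\le1+\eta\Big(\frac{g_{\max}}{\bar g}-1\Big).
$$

If $g_t=t^d$ for a fixed $d\ge0$, then $g_{\max}/\bar g$ is bounded, so $C\sim\bar gU$ whenever $\eta\to0$. Appendix B.6 proves all three corollaries.

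## 4 Related Work

**Retries in language-model systems.** The closest work is Liu et al. (2026). The model, the Bellman recursion and the reliability argument in Corollary 2 are theirs, as is the idea of charging slow steps to their risk of exhaustion. Yang (2026) studies retries whose success probability drops after a failure. Huang (2026) studies capped retries across tasks of varying difficulty. Guo et al. (2026) choose a cap when the success probability is unknown, and show that falling chances do not worsen their guarantee. Such constant, mixed and falling chances all satisfy our flat profile.

**Stopped testing and lifetime classes.** Stopping after a number of successes or a run of failures is the subject of start-up demonstration tests (Balakrishnan et al., 2014). The laws $Q_p$ form a proportional-hazards family in the sense of Cox (1972). For the flat profile, (2) is a weak form of decreasing failure rate on average (Barlow and Proschan, 1975).

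**Pricing with limited inventory.** The upper bound in (4) and the factor $1-1/(2\sqrt F)$ are discrete versions of the fluid bound and fixed-price guarantee of Gallego and van Ryzin (1994). For general reward curves, the tight ratio to the fluid bound tends to $1-1/e$ when there is one unit of inventory (see Ma et al., 2018). Those bounds therefore cannot give asymptotic exactness at $F=1$. Our process for the factor $\eta^\eta$ is modeled on the constant-elasticity solution of McAfee and te Velde (2008). We reduce every profile to that case and prove a bound valid at every finite horizon.

**Recursions and compensators.** Comparing a stopping recursion with a differential equation is an established method (see Bayón et al., 2022). Theorem 2 supplies explicit errors for the retry recursion. Theorem 3 uses a discrete analogue of the Poisson time change (Papangelou, 1972) and an exponential supermartingale of the kind used by Freedman (1973). The preprint arXiv:2612.33035 studies sharp tails of an adapted sum in terms of its own compensator. Here one sum, the exhaustions, stops the run, and we need the tail of another, the attempts.

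## 5 Discussion

**When work remains linear.** By Theorem 1, $V=O(N)$ exactly when $\sum_{r<R}(F/N)^{w_r}$ is bounded. With the flat profile and $R=\Theta(\log N)$, this holds exactly when $F\le N^{1-\Omega(1)}$. A run can therefore tolerate polynomially many exhaustions at a constant-factor cost.

**Why helpful feedback can raise the worst case.** Feedback lets a slow step pass just before its cap. The run then survives states that would otherwise have ended it. For $F=1$ and a logarithmic cap, bounded gain keeps the work linear. Power-law learning raises it to order $N(\log N)^{1-1/\beta}$.

**Reserving a total budget.** Theorem 3 tells a scheduler how much to reserve. For $F=1$ and the flat profile, the worst-case probability of reaching $N\phi(\log(1/\delta)/N)$ attempts tends to $\delta$. This calculation needs no estimate of acceptance probabilities.

## 6 Conclusion

The sum $N\sum_{r<R}(F/N)^{w_r}$ governs the worst-case work of local retries with feedback and fallback. It is always accurate within a factor $e^{1/e}$, and it is asymptotically exact for all subpolynomial caps. Replacing $F$ by the Gamma variable $G_F$ describes the upper tail. For the class of Liu et al., these results turn an order of growth into a leading constant, an additive formula and a limit law.

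## Limitations

**The profile is an input.** Condition (2) must hold at incorrect states as well as correct ones. This report contains no experiments and does not estimate the profile of any model.

**Scope of the finer results.** Theorem 2 concerns $F=1$. Theorem 3 requires small $\varepsilon$, and its lower-bound process depends on the threshold. It describes the envelope of all tails in the class rather than the law of one process.

**Correctness of fallback states.** We bound the work that fallback causes. We do not claim that fallback improves reliability.

## AI Use Statement

An AI system wrote this report, including its proofs. The proofs and the numerical example have not been checked by software.

## References

- N. Balakrishnan, M. V. Koutras, and F. S. Milienos. Start-up demonstration tests: models, methods and applications, with some unifications. *Applied Stochastic Models in Business and Industry*, 30:373–413, 2014.
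- R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.
- L. Bayón, P. Fortuny, J. M. Grau, A. M. Oller-Marcén, and M. M. Ruiz. A new method for computing asymptotic results in optimal stopping problems. arXiv:2205.08495, 2022.
- D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society B*, 34:187–220, 1972.
- D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1:910–925, 1973.
- G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40:999–1020, 1994.
- Guo et al. How many failures to allow before abandoning a task. arXiv:2604.23581, 2026.
- W.-J. Huang. The retry tax: why static same-task retries can cost more per completion. arXiv:2611.29133, 2026.
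- D. Liu, Z. Wang, X. Liu, J. Li, Y. Hu, M. Tang, B. Dai, and J. Fu. When can LLM reasoning reliably reuse intermediate results? arXiv:2610.27662, 2026.
- W. Ma, D. Simchi-Levi, and J. Zhao. Dynamic pricing (and assortment) under a static calendar. arXiv:1811.01077, 2018.
- R. P. McAfee and V. te Velde. Dynamic pricing with constant demand elasticity. *Production and Operations Management*, 17:432–438, 2008.
- F. Papangelou. Integrability of expected increments of point processes and a related random change of scale. *Transactions of the American Mathematical Society*, 165:483–506, 1972.
- Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.
- Z. Yang. Why retrying fails: context contamination in LLM agent pipelines. arXiv:2605.08563, 2026.

## A Modeling Assumptions and Their Scope

**Bounded gain.** Fix an entry history. Let $q_j$ be the probability that attempt $j$ is rejected, given that all earlier attempts were. Gain at most $\kappa$ means $q_j\ge q_i^\kappa$ whenever $i<j$.

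Suppose $r\ge1$ and $S(r)>0$. Taking a geometric mean over $i\le r$ gives $q_j\ge S(r)^{\kappa/r}$ for $j>r$. Hence $S(R)\ge S(r)^{1+\kappa(R-r)/r}$, which is (2) with $w_r=r/(r+\kappa(R-r))$. If $S(r)=0$, then (2) is immediate. The case $\kappa=1$ gives the flat profile for constant or falling acceptance.

**Hidden difficulty.** Suppose (2) holds conditionally on an unobserved variable $\xi$. By concavity,

$$
\mathbb E\,S^\xi(r)\le\mathbb E\big[S^\xi(R)^{w_r}\big]\le\big(\mathbb E\,S^\xi(R)\big)^{w_r}.
$$

Thus mixing local laws preserves every profile.

**Evaluating the sum.** Let $w_r=\omega(r/R)$ for a nondecreasing function $\omega$, and let $L\ge0$. Comparing the sum with its integral gives

$$
0\le\phi(e^{-L})-R\int_0^1e^{-L\omega(x)}dx\le1. \tag{8}
$$

Since $\phi\ge1$, the table follows from three estimates.

- For $\omega(x)=x$, the integral is $(1-e^{-L})/L$, which lies between $1/(1+L)$ and $2/(1+L)$.
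- For $\omega(x)=x/(x+\kappa(1-x))$, we have $\omega(x)\ge x/\kappa$ on $[0,1]$ and $\omega(x)\le2x/\kappa$ on $[0,1/2]$. The integral is therefore $\Theta(\kappa/(\kappa+L))$.
- For $\omega(x)=x^\beta$, the integral is $L^{-1/\beta}\int_0^{L^{1/\beta}}e^{-z^\beta}dz=\Theta_\beta((1+L)^{-1/\beta})$.

**A count for the flat profile.** Suppose $L=\log(1/p)>2$ and $R>2L$. The interval $[R/L,2R/L]$ lies in $(0,R)$ and contains at least $R/L-1\ge R/(2L)$ integers. With (8), this gives

$$
\#\{1\le r<R:\ 1/L\le w_r\le2/L\}\ge\frac R{2L},\qquad \phi(p)-1\le\frac RL. \tag{9}
$$

Each counted index has $p^{w_r}\ge e^{-2}$.

## B Proofs and Supporting Analysis

### B.1 Expected Attempts: The Two-Sided Bound

Put $p_*=F/N$ and $\nu_r=p_*^{w_r}/\phi(p_*)$ for $0\le r<R$. Then $\sum_r\nu_r=1$, $\eta=\sum_r\nu_rw_r$ and $U=N\phi(p_*)$.

**Step 1: Two comparison curves.** For $x=p/p_*$, we have $\phi(p)/\phi(p_*)=\sum_r\nu_rx^{w_r}$. Weighted AM–GM and the inequality $x^{w_r}\le1-w_r+w_rx$ give

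$$
x^\eta\le\frac{\phi(p)}{\phi(p_*)}\le1-\eta+\eta x. \tag{10}
$$

**Step 2: Upper bound.** At most $F$ exhaustions occur, so $\sum_t\mathbb E p_t=\mathbb E\sum_tX_t\le F$. By (3) and (10),

$$
\mathbb E[W]\le\phi(p_*)\Big(N(1-\eta)+\frac{\eta F}{p_*}\Big)=U.
$$

**Step 3: Constant risk.** Use $Q_{p_*}$ at every reached step. The number of exhaustions has the law of $\min\{B,F\}$, where $B\sim\mathrm{Bin}(N,p_*)$ has mean $F$ and variance at most $F$. Hence

$$
p_*\sum_t\mathbb EI_t=\mathbb E\min\{B,F\}=F-\tfrac12\mathbb E|B-F|\ge F-\tfrac12\sqrt F.
$$

Since $\mathbb E[W]=\phi(p_*)\sum_t\mathbb EI_t$, we get $V\ge(1-1/(2\sqrt F))U$.

**Step 4: Adaptive risk.** If $\eta=0$, then $w_r=0$ for all $r<R$, and $Q_0$ gives $W=NR=U$. Assume now that $0<\eta<1$.

With $n$ steps left and $f$ further exhaustions needed to end the run, use $Q_p$ with $p=\eta\min\{f,n\}/n$. Let $Y_{n,f}$ be the expected sum of $p_t^\eta$ over the remaining reached steps. We show by induction on $n$ that

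$$
Y_{n,f}\ge\eta^\eta n^{1-\eta}\min\{f,n\}^\eta. \tag{11}
$$

Both sides vanish when $n=0$ or $f=0$. If $f\ge n\ge1$, all remaining steps are reached and use $p=\eta$, so equality holds.

Let $1\le f<n$, so that $p=\eta f/n$. The induction hypothesis gives

$$
\begin{aligned}
Y_{n,f}&=p^\eta+(1-p)Y_{n-1,f}+pY_{n-1,f-1}\\
&\ge\eta^\eta f^\eta\Big[n^{-\eta}+(n-1)^{1-\eta}\big(1-p+p(1-1/f)^\eta\big)\Big].
\end{aligned}
$$

Using $(1-1/f)^\eta\ge1-1/f$ and then Bernoulli's inequality,

$$
1-p+p(1-1/f)^\eta\ge1-\frac pf=1-\frac\eta n\ge\Big(1-\frac1n\Big)^\eta.
$$

The bracket is thus at least $n^{-\eta}+(n-1)n^{-\eta}=n^{1-\eta}$, which proves (11). Finally, (10) gives

$$
\mathbb E[W]\ge\phi(p_*)p_*^{-\eta}Y_{N,F}\ge\eta^\eta U.
$$

This proves (4). The minimum of $\eta^\eta$ is $e^{-1/e}$. ∎

### B.2 Expected Attempts: Asymptotic Exactness

If $F>\sqrt N$, then (4) gives $V/U\ge1-N^{-1/4}/2$. Otherwise, $\ell=\log(N/F)\ge\frac12\log N$, and it suffices to bound $\eta$.

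**Any profile.** Taking $p=1$ in (10) gives $e^{\eta\ell}\le R/\phi(p_*)\le R$. Therefore $\eta\le2\log R/\log N$. If $\log R=o(\log N)$, then $\eta^\eta\to1$ uniformly. This proves the convergence in Theorem 1(b).

**The flat profile.** Here $R\eta$ is the mean of a geometric variable on $\{0,1,\dots\}$ with ratio $e^{-\ell/R}$, conditioned to be less than $R$. Thus

$$
R\eta\le\frac1{e^{\ell/R}-1}\le \frac R\ell,
$$

and $\eta\le2/\log N$. It follows that $\eta^\eta\ge1-O(\log\log N/\log N)$. Summing the geometric series for $U$ proves (5). ∎

### B.3 Optimality of the Constants and the Error Term

For $F=N$, the law $Q_1$ gives $V=NR=U$, so the upper constant is optimal. In the rest of this subsection, $F=1$.

**Step 1: The recursion.** Let $V_n$ be the worst case for $n$ steps, with $V_0=0$. A first step with exhaustion probability $p$ uses at most $\phi(p)$ expected attempts. With probability $1-p$, it is followed by an admissible process with one step fewer. The law $Q_p$ followed by an optimal process gives equality. Hence

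$$
V_n=\max_{0\le p\le1}\{\phi(p)+(1-p)V_{n-1}\}=V_{n-1}+\Psi(V_{n-1}). \tag{12}
$$

**Step 2: One power.** For $\sigma\in[0,1]$, define $K_0^\sigma=0$ and

$$
K_n^\sigma=\max_{0\le p\le1}\{p^\sigma+(1-p)K_{n-1}^\sigma\}.
$$

We claim $K_n^\sigma\le y(n)+1$, where $y(t)=\sigma^\sigma t^{1-\sigma}$. This holds at the endpoints because $K_n^0=n$ and $K_n^1\le1$.

For $0<\sigma<1$, the function $y$ is concave, with $y(0)=0$ and $y(1)\le1$. Therefore $y'(n)\le y(n)-y(n-1)\le1$. Also, $p^\sigma-py(n)$ has its maximum at $p=\sigma/n$, with value $y'(n)$. By induction,

$$
K_n^\sigma\le y(n-1)+1+\max_p\{p^\sigma-py(n)\}\le y(n)+1.
$$

**Step 3: Summing the powers.** Induction in (12) gives $V_n\le\sum_{r<R}K_n^{w_r}$. Hence

$$
\frac VU\le\sum_{r<R}\nu_rw_r^{w_r}+\frac RU. \tag{13}
$$

**Step 4: Extremal profiles.** Fix $a>0$ and $0<\sigma<\min\{a,1\}$. Take $R=\lceil N^a\rceil$ and $w_1=\dots=w_{R-1}=\sigma$. Then $U=N+(R-1)N^{1-\sigma}$, so $\nu_0\to0$, $\eta\to\sigma$ and $R/U\to0$.

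By (4) and (13), $V/U\to\sigma^\sigma<1$. This proves the last sentence of Theorem 1(b). Choosing $a=1$ and $\sigma=1/e$ shows that $e^{-1/e}$ is optimal.

**Step 5: The flat error term.** Let $L=\log N\ge2e$ and $R>2L$. By (9), $\phi(1/N)\le2R/L$, and the indices counted there have total $\nu$-mass at least $e^{-2}/4$. They satisfy $w_r^{w_r}\le L^{-1/L}$, because $z^z$ decreases on $[0,1/e]$. Also, $R/U\le(1+L)/N$ by (8). Thus (13) gives

$$
\frac VU\le1-\frac{1-L^{-1/L}}{4e^2}+\frac{1+L}N=1-\Omega\Big(\frac{\log L}L\Big).
$$

This completes the proof of Theorem 1. ∎

### B.4 Proof of Additive Accuracy

The function $\Psi$ is nonincreasing and $1$-Lipschitz, with $1\le\Psi\le\Psi(0)=R$. Let $J(x)=\int_0^x dz/\Psi(z)$. Its inverse $v$ satisfies $v(0)=0$ and $v'=\Psi(v)$, so $v$ is increasing and concave. By (12), $d_n:=V_{n+1}-V_n=\Psi(V_n)$.

**Step 1: One increment.** For $0\le s\le d_n$,

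$$
\max\{d_{n+1},\,d_n-s\}\le\Psi(V_n+s)\le d_n.
$$

Integrating the reciprocals over $s$ gives

$$
1\le J(V_{n+1})-J(V_n)\le1+\log\frac{d_n}{d_{n+1}}.
$$

**Step 2: Telescoping.** Since $d_0=R$ and $d_N\ge1$, summation gives $N\le J(V_N)\le N+\log R$. The left inequality says that $v(N)\le V_N$, and hence $v(N)\le U$. The right inequality and concavity give

$$
V_N\le v(N+\log R)\le v(N)\Big(1+\frac{\log R}N\Big)\le v(N)+\frac UN\log R.
$$

**Step 3: The bound $R$.** We show $V_n\le v(n)+R$ by induction, starting from $n=0$. The map $x\mapsto x+\Psi(x)$ is nondecreasing, and $\Psi(v(n+1))\le v(n+1)-v(n)\le R$. Therefore

$$
V_{n+1}\le v(n)+R+\Psi(v(n)+R)\le v(n)+R+\Psi(v(n+1))\le v(n+1)+R.
$$

This proves Theorem 2. ∎

### B.5 Proof of the Tail Theorem

Put $\mu=Np$ and $A(z)=\phi(z)-1$, so that $A=A(p)$ and $D=pA'(p)$. Since $D\le A\le R$,

$$
p\le\frac{Rp}D\le\varepsilon\le u^4. \tag{14}
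$$

Let $E_t=I_t(1-X_t)$ indicate that step $t$ accepts a candidate. Define the survived risk and the number of retries at accepting steps by

$$
\Sigma=\sum_tE_tp_t,\qquad Z=\sum_tE_t(T_t-1).
$$

At most $F$ steps are exhausted, so $W\le N+Z+FR$. The event $W\ge N\phi(p)$ therefore implies $Z\ge NA-FR$.

**Step 1: Survived risk.** We claim that, for every real $y$,

$$
\Pr(\Sigma>y)\le\Pr(G_F>y). \tag{15}
$$

Let $\tau_f(y)=\Pr(G_f>y)$, with $G_0=0$. We use induction on the number of remaining steps. The statement is that, when $f$ more exhaustions would end the run, the remaining part of $\Sigma$ exceeds $y$ with conditional probability at most $\tau_f(y)$. This is clear when no steps remain or $f=0$. For a next step with exhaustion probability $z$, it suffices to show

$$
(1-z)\tau_f(y-z)+z\tau_{f-1}(y)\le\tau_f(y).
$$

The case $z=1$ is immediate. For $z<1$, put $\lambda=-\log(1-z)\ge z$ and write $G_f=\xi+G_{f-1}$, where $\xi$ is an independent exponential variable. The event $\xi>\lambda$ has probability $1-z$, and given this event, $G_f$ has the unconditional law of $\lambda+G_f$. On the complement, $G_f\ge G_{f-1}$. Adding the two contributions proves the inequality, and hence (15).

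**Step 2: Many retries with little risk.** Set

$$
s=\frac{uD}{2RA},\qquad\theta=\frac{\log(1+sR)}R.
$$

Then $s-s^2R/2\le\theta\le s$, and convexity gives $e^{\theta x}\le1+sx$ on $[0,R]$.

Exhaustion forces $T_t$ to take its largest value. So (3) implies $\mathbb E[T_t-1\mid\mathcal F_t,E_t=1]\le A(p_t)$. Each factor of

$$
M=\prod_{t=1}^N\exp\Big(E_t\big[\theta(T_t-1)-sA(p_t)\big]\Big)
$$

thus has conditional mean at most one, and $\mathbb EM\le1$.

Concavity gives $A(p_t)\le A-D+Dp_t/p$, where $A-D\ge0$. On the event $\Sigma\le(1-u)\mu$, it follows that

$$
\sum_tE_tA(p_t)\le NA-uND.
$$

Also, $F\le\mu/u$ and (14) give $FR\le u^3ND\le uND/2$. If both $\Sigma\le(1-u)\mu$ and $Z\ge NA-FR$, then

$$
\begin{aligned}
\log M&\ge\theta(NA-FR)-s(NA-uND)\\
&\ge\frac{suND}2-\frac{s^2RNA}2=\frac{u^2\mu}{8\varepsilon}\ge\frac\mu{8u^2}\ge\mu+\frac1{16u}.
\end{aligned}
$$

The last step uses $u\le1/16$ and $\mu\ge u$. By Markov's inequality, this joint event has probability at most

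$$
e^{-\mu}e^{-1/(16u)}\le16u\,e^{-\mu}\le16u\Pr\big(G_F>(1-u)\mu\big).
$$

Adding (15) at $y=(1-u)\mu$ proves the upper bound in (7).

**Step 3: The matching process.** Let $p'=e^up$, so $p'\le2p\le2u^4$. Draw $N$ independent pairs $(T_t,X_t)$ from $Q_{p'}$, and execute them until the run ends. If $\sum_tX_t<F$, every step is reached.

Each $X_t$ can be realized as the indicator that a Poisson variable of mean $-\log(1-p')$ is positive. That mean is at most $e^up/(1-2u^4)\le(1+2u)p$. Hence

$$
\Pr\Big(\sum_tX_t<F\Big)\ge\Pr\big(\mathrm{Poisson}((1+2u)\mu)<F\big)=\Pr\big(G_F>(1+2u)\mu\big). \tag{16}
$$

Condition on any pattern $(X_t)$ in this event. The variables $T_t-1$ remain independent. They equal $R-1$ at exhausted steps. At the other steps they lie in $[0,R-1]$ and have a common mean $m$, where $A(p')=(1-p')m+p'(R-1)$. Thus $A(p')-Rp'\le m\le A(p')$.

Termwise comparison gives $A+uD\le A(p')\le2A$. By (14), $Rp'\le2u^4D\le uD/2$. So $W-N$ has conditional mean at least $NA+uND/2$ and conditional variance at most $NRm\le2NRA$. Chebyshev's inequality gives

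$$
\Pr\big(W<N\phi(p)\mid(X_t)\big)\le\frac{8RA}{u^2ND^2}=\frac{8\varepsilon}{u^2\mu}\le8u.
$$

Together with (16), this proves the lower bound in (7).

**Step 4: The size of $\varepsilon$.** If $w_1>0$, then $D\ge w_1A$ and $A\ge p^{w_1}$. Hence $\varepsilon\le Rp^{1-w_1}/w_1^2$.

For the flat profile, let $L=\log(1/p)>2$. If $2\le R\le2L$, the preceding bound is at most $8L^3\sqrt p$. If $R>2L$, then (9) gives $A\le R/L$ and $D\ge R/(2e^2L^2)$. Therefore $\varepsilon\le4e^4pL^3\le220\sqrt p\,L^3$. This completes the proof of Theorem 3. ∎

### B.6 Proofs of the Corollaries

**Limit laws.** For the flat profile, $u=\varepsilon^{1/4}$ tends to zero with $p$, uniformly in $R\ge2$. Part (a) follows from (7) with $p=\mu/N$. For $F=1$, if $p\to0$ and $Np$ stays bounded away from zero, (7) gives

$$
\sup_PP\big(W\ge N\phi(p)\big)=\exp\big(-(1+o(1))Np\big). \tag{17}
$$

For (b), take $p=e^{y'}/N$. By (8),

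$$
\phi(p)=\frac R{\log N-y'}+O\Big(1+\frac RN\Big),
$$

and the error is $o(R/\log^2N)$. For large $N$, the value $N\phi(p)$ is therefore above the stated threshold if $y'>y$ and below it if $y'<y$. Apply (17) and let $y'\to y$ from both sides.

For (c), take $p=N^{-1/x'}$ with $x'>1$. Then (8) gives $\phi(p)=(x'+o(1))R/\log N$. Apply (17) and let $x'\to x$ from both sides. ∎

**Reliable runs.** At a correct entry history, the step is exhausted or accepts an incorrect state with probability at most $(1-h)^R+c\delta/N\le\delta/N$. Summing over the first such step gives $\Pr(H_N)\ge1-\delta$.

Put $\lambda=-\log(1-h)$. Since $h\le h_0$, we have $\lambda R=\log N+O(1)$. For $p=N^{-\gamma+o(1)}$ with fixed $\gamma\in(0,1]$,

$$
\phi(p)=\frac{1-p}{1-e^{-\lambda(\gamma+o(1))}}=\frac{1+o(1)}{1-(1-h)^\gamma}. \tag{18}
$$

The last equality is uniform in $h$, because $(1-e^{-az})/(1-e^{-z})$ lies between $1$ and $a$ for all $a,z>0$. Theorem 1 and (18) with $\gamma=1-b$ give the bound on $\mathbb E[W]$.

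Now let $b=0$. For attainment, use $Q_p$ with $p=1/(N\log N)$, and accept only correct states. For large $N$, we have $p\le(1-h)^R$, so this process is reliable. Each step is reached with probability at least $1-1/\log N$. By (18), its expected work is $(1+o(1))N/h$.

For the tail, fix $\gamma\in(1/(1+\zeta),1)$ and take $p=N^{-\gamma}$. Since $1-(1-h)^\gamma\ge\gamma h$, (18) gives $N\phi(p)\le(1+\zeta)N/h$ for large $N$. Apply (7) with $u=1/16$, and use $\Pr(G_F>z)\le2^Fe^{-z/2}$. The probability is at most

$$
2^{F+1}\exp\big(-\tfrac{15}{32}N^{1-\gamma}\big)=\exp(-N^{\Omega(1)}),
$$

because $F=N^{o(1)}$. ∎

**Growing costs.** By (3), (10) and $\sum_t\mathbb Ep_t\le F$,

$$
\sum_tg_t\mathbb ET_t\le\phi(p_*)\big((1-\eta)N\bar g+\eta Ng_{\max}\big),
$$

which is the upper bound.

For the lower bound, use $Q_p$ with $p=\eta F/N$ at every step. By Markov's inequality, $N$ independent such steps contain at least $F$ exhaustions with probability at most $\eta$. Each step is thus reached with probability at least $1-\eta$. By (10), it then uses at least $\eta^\eta\phi(p_*)$ expected attempts. Multiplying by $g_t$ and summing completes the proof. ∎
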